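# Local Model Selection and Separated Mixtures: A Dimension-Free Equivalence for Normal and Well-Conditioned Exponential Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local model selection assigns a fitted model to each window of the sample space. We determine what a good fit, on average over the windows, implies about the true density. For multivariate normal models and a normal kernel, the least integrated local squared Hellinger divergence is equivalent, up to constant factors, to a global quantity. This quantity is the infimum, over finite normal mixtures, of the squared Hellinger distance to the mixture plus the mixture's misclassification rate. The true density is arbitrary, and the fitted mean, covariance and mass may all vary with the window. Model covariances must be at most $\kappa$ times the kernel covariance. The constants depend only on $\kappa$, and not on the dimension or the number of components. We prove the same equivalence for exponential families and general kernels under uniform information bounds and an entropy factorization condition. In both settings the mixture is essentially unique.

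*AMS (2000) subject classification.* Primary 62B10; Secondary 62E10, 62H30.

*Keywords and phrases.* Local model selection, Local divergence, Mixture models, Exponential family, Hellinger distance, Mutual information

## 1 Introduction

A model may describe one part of a distribution well and another badly. Local likelihood (Hjort and Jones, 1996; Loader, 1996) responds by fitting the model separately in each window. Avlogiaris et al. (2019) brought this point of view to model selection. Given a kernel $h_y$ located at $y$, they compare the true density $g$ with a candidate $f$ through a local divergence, starting from the class

$$D_\phi^y(g,f)=\int h_y(x)f(x)\,\phi\!\left(\frac{g(x)}{f(x)}\right)dx, \tag{1.1}$$

where $\phi$ is convex and $\phi(1)=\phi'(1)=0$.

Their theory treats one window at a time and assumes that $g$ belongs to the model. Their applications are more ambitious. They move the window across the sample space, observe that the selected models match the components of a mixture, and suggest choosing the number of components in this way. This raises a basic question. *If the model fits well in most windows, with parameters that change from window to window, what must $g$ be?* A mixture of well-separated members of the model has this property. Conceivably, so do many densities whose local parameters drift slowly and which have no components at all.

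To formulate the question, let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces with $\sigma$-finite measures $dx$ and $dy$. Let $h_y(x)$ be positive, bounded and jointly measurable, with $\int h_y(x)dy=1$ for every $x$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be a family of positive densities. We use the Hellinger member of (1.1),

$$D^y(g,f)=\int h_y\big(\sqrt g-\sqrt f\big)^2dx,$$

and write $H^2(g,f)=\int(\sqrt g-\sqrt f)^2dx$.

A *selection* is a measurable map $y\mapsto(c(y),\theta(y))\in[0,\infty)\times\Theta$. The factor $c(y)$ is needed because a component carries only part of the total mass. The best attainable local fit is

$$\mathcal L(g)=\inf_{c(\cdot),\,\theta(\cdot)}\int D^y\big(g,c(y)f_{\theta(y)}\big)\,dy. \tag{1.2}$$

A finite mixture $\sum_l p_lf_{\theta_l}$ defines a joint density $p_lf_{\theta_l}(x)h_y(x)$ for a label $L$, an observation $X$ and a window $Y$. Let $\mathrm{err}$ be the Bayes error for recovering $L$ from $Y$. The *cost* of the mixture is $H^2(g,\sum_lp_lf_{\theta_l})+\mathrm{err}$, and we put

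$$\mathcal M(g)=\inf_{\text{finite mixtures}}\Big\{H^2\Big(g,\sum_lp_lf_{\theta_l}\Big)+\mathrm{err}\Big\}. \tag{1.3}$$

Our aim is to prove that, for every density $g$,

$$\tfrac12\mathcal L(g)\le \mathcal M(g)\le C\,\mathcal L(g). \tag{1.4}$$

We do this for exponential families satisfying two uniform conditions, and for all normal models with covariance at most $\kappa$ times that of a normal kernel. The constant $C$ does not depend on the dimension. In these settings, separated mixtures are therefore the only explanation for a good local fit. The normal case is the harder one. When the covariance varies with the window, the selected means can be arbitrarily far from the mean of the true component (Section 4.3), so the mixture cannot be obtained by clustering them.

The closest earlier results are of two kinds.

The first concerns conditional distributions, since a normalized window is the conditional law of $X$ given $Y$. Exact characterizations by conditionals are treated by Arnold et al. (1999). Stability results such as those of Barnes and Dytso (2025) assume that a Bayes estimator is near a single linear function, and conclude that the prior is near a single normal law. Our hypothesis imposes no relation between different windows.

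The second concerns mixture decompositions under other hypotheses: low gradient complexity (Eldan, 2018), small dual total correlation (Austin, 2020), or a small logarithmic Sobolev deficit (Eldan et al., 2020). The last paper, for example, bounds the cubed Wasserstein distance to a normal location mixture by $15\sqrt d$ times the deficit.

We have not found an equivalence such as (1.4) in this literature. Its form resembles the local-to-global theorems of property testing (Rubinfeld and Sudan, 1996).

Section 2 gives elementary properties of $\mathcal L$ and $\mathcal M$ and some inequalities for normal laws. Section 3 contains the main results, and Section 4 gives examples. Section 5 concludes, and Section 6 contains the longer proofs.

## 2 Integrated Local Divergence and Inequalities for Normal Models

Let $P_g$ be the law of $(X,Y)$ with density $g(x)h_y(x)$, and let $P_\theta=P_{f_\theta}$. Write $p(y)=\int gh_y\,dx$ and $g^y=gh_y/p(y)$, and define $f^y_\theta$ in the same way. Subscripts denote marginal and conditional laws. We write $KL$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|$ for the Hilbert–Schmidt norm. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constant $A$ or $\kappa$ of the statement being proved.

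We use the chain rule and data processing freely, together with $TV^2\le H^2\le\min(2TV,KL)$ and

$$E_RF\le2E_{R'}F+2bH^2(R,R')\qquad(0\le F\le b), \tag{2.1}$$

$$KL(R\|\gamma)+KL(R\|\gamma')\ge-2\log\int\sqrt{\gamma\gamma'}. \tag{2.2}$$

**Proposition 1.**

*(i) With $\rho=\int\sqrt{g^yf_\theta^y}\,dx$, we have $\min_cD^y(g,cf_\theta)=p(y)(1-\rho^2)$. This lies between $\frac12p(y)H^2(g^y,f^y_\theta)$ and $p(y)H^2(g^y,f^y_\theta)$.*

*(ii) $\mathcal L(g)\le2\mathcal M(g)$.*

*(iii) Let $R$ be a law of $(L,X,Y)$ within squared Hellinger distance $\delta$ of the joint law of a finite mixture. Suppose that $H^2(R_X,g)\le\delta$, and that a possibly randomized rule recovers $L$ from $Y$ with error at most $\delta$ under $R$. Then $\mathcal M(g)\le8\delta$.*

*Proof.* For (i), minimize a quadratic in $\sqrt c$. For (ii), let $f$ be a mixture with Bayes classifier $\ell$, and select $p_{\ell(y)}f_{\theta_{\ell(y)}}$. Since $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b$, we have $\int D^y(f,p_{\ell(y)}f_{\theta_{\ell(y)}})dy\le\mathrm{err}$. Now use the triangle inequality. Part (iii) follows from the triangle inequality and (2.1). ∎

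We need three classical facts about a normal law $\gamma$ with covariance at most $bI$. The inequalities of Gross (1975) and Talagrand (1996) are

$$KL(R\|\gamma)\le\frac b2E_R\Big|\nabla\log\frac{dR}{d\gamma}\Big|^2,\qquad \mathcal W_2^2(R,\gamma)\le2b\,KL(R\|\gamma), \tag{2.3}$$

where $\mathcal W_2$ is the Wasserstein distance. If $X\sim\gamma$ and $Y|X\sim N(X,uI)$, the maximal correlation inequality of Gebelein (1941) gives

$$\mathrm{Var}\,G(Y)\le(1+b/u)\,E\,\mathrm{Var}\big(G(Y)\,|\,X\big) \tag{2.4}$$

for every square-integrable $G$. Summing over coordinates extends this to $G$ with values in a separable Hilbert space.

**Proposition 2.** *Let $\gamma=N(a,S)$ and $\gamma'=N(a',S')$, where the eigenvalues of $S$ and $S'$ lie in $[1/\kappa,\kappa]$. Put $\Delta=|a-a'|^2+\|S-S'\|^2$. Then, for every law $R$,*

*(i) $\Delta\lesssim KL(R\|\gamma)+KL(R\|\gamma')$;*

*(ii) $KL(R\|\gamma')\lesssim KL(R\|\gamma)+\Delta$;*

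*(iii) $E_R|\nabla\log\gamma-\nabla\log\gamma'|^2\lesssim KL(R\|\gamma)+\Delta$.*

The proof is given in Section 6.1. We also note that matrix inversion is bi-Lipschitz for $\|\cdot\|$ on such matrices, with constants depending only on $\kappa$.

## 3 From Local Fit to Separated Mixtures

For a law $Q$ and groups of variables $S,S'$, write

$$\mathcal K(S\,|\,S';\theta)=E_Q\,KL\big(Q_{S|S'}\,\big\|\,(P_\theta)_{S|S'}\big).$$

Here $\theta$ may be a function of $S'$. It is held fixed when the conditional law under $P_\theta$ is computed, and conditioning variables not defined under $P_\theta$ are ignored there.

We begin with four lemmas. The first replaces Hellinger bounds by Kullback–Leibler bounds, at the price of perturbing the law.

**Lemma 1.** *Suppose that a selection makes the integral in (1.2) at most $\varepsilon\in(0,1/4]$. Then there is a law $Q$ of $(X,Y)$ with*

$$KL(Q\|P_g)\le8\varepsilon,\qquad\mathcal K(X\,|\,Y;\theta(Y))\le8\varepsilon. \tag{3.1}$$

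*It can be chosen so that finitely many prescribed measurable functions are bounded $Q$-almost surely, and so that $dQ/dP_{\theta^*}$ is bounded for a prescribed $\theta^*$.*

The proof is given in Section 6.2. The next lemma compares two windows placed around the same point.

**Lemma 2.** *Let $(V,Y)$ have law $Q$, and let $Y'$ be a conditionally independent copy of $Y$ given $V$. Let $q_y(v)$ be a density in $v$, and let $k_y(v)$ be a bounded positive density in $y$. If $\gamma(v)\propto q_Y(v)k_{Y'}(v)$, then*

$$E\,KL(Q_{V|Y,Y'}\|\gamma)\le E\,KL(Q_{V|Y}\|q_Y)+E\,KL(Q_{Y|V}\|k_\cdot(V)).$$

*Proof.* The right side is the expected divergence of $Q_{V,Y'|Y}$ from $q_Y(v)k_{y'}(v)$. Apply the chain rule in the other order. ∎

The third lemma is the reason why the dimension disappears.

**Lemma 3.** *Let $\Theta$ be a convex subset of a Euclidean space, and let the laws $\gamma_\theta$ satisfy*

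$$KL(R\|\gamma_{\theta'})\le A\{KL(R\|\gamma_\theta)+|\theta-\theta'|^2\}\quad\text{for all }R,\theta,\theta'. \tag{3.2}$$

*Let $W\sim Q$, and let $\vartheta=\vartheta(W)\in\Theta$ be square integrable. For $\lambda>0$ and an independent standard normal vector $\xi$, put*

$$J=\sqrt\lambda\,\vartheta+\xi,\qquad\bar\vartheta=E(\vartheta|J),$$

$$m(\lambda)=E|\vartheta-\bar\vartheta|^2,\qquad K(\lambda)=E\,KL(Q_{W|J}\|\gamma_{\bar\vartheta}).$$

*Then*

$$(\lambda-20A)\,m(\lambda)\le2A\,K(\lambda). \tag{3.3}$$

*In particular, suppose that $K(\lambda)\le C_1\{m(\lambda)+(1+\lambda)\varepsilon\}$ for all $\lambda$. Then at $\lambda=20A+2AC_1+1$ we have $m(\lambda)+K(\lambda)\le C\varepsilon$, with $C$ depending only on $A$ and $C_1$.*

The proof is given in Section 6.3. Decomposing a measure by a noisy observation is the idea of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Here we observe a local parameter instead of the point itself. The resulting mixture is continuous, and the last lemma makes it finite and separated.

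**Lemma 4.** *Extend each $P_\theta$ to a law of $(X,Y,W)$, and suppose that $H^2(P_\theta,P_{\theta'})\le A|\theta-\theta'|^2$. Let $Q$ be a law of $(X,Y,W,J)$, and let $\vartheta(W)$ and $\bar\vartheta(J)$ take values in the Euclidean set $\Theta$. Suppose that each of*

$$H^2(Q_X,g),\quad E|\vartheta-\bar\vartheta|^2,\quad\mathcal K(X,Y,W\,|\,J;\bar\vartheta),\quad I(W;J|Y)$$

*is at most $\delta$, where $\delta>0$. Then $\mathcal M(g)\lesssim\delta$.*

The proof is given in Section 6.4.

Consider now the exponential family

$$f_\theta(x)=\exp\{\theta^tT(x)-\psi(\theta)+w(x)\},$$

where $\psi$ is finite on $\mathbb R^k$ and the model is given by a convex set $\Theta\subseteq\mathbb R^k$. For some $A\ge2$, assume the following.

**(A1)** For all $\theta\in\mathbb R^k$ and all $y$, the covariance of $T$ under $f_\theta$ and under $f^y_\theta$ is at most $AI$. For all $\theta\in\Theta$ and all $y,y'$, its covariance under the density proportional to $f_\theta h_yh_{y'}$ is at least $A^{-1}I$.

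**(A2)** For all $\theta\in\Theta$ and all $R$ with $KL(R\|P_\theta)<\infty$,

$$KL(R\|P_\theta)\le A\{E_RKL(R_{X|Y}\|f_\theta^Y)+E_RKL(R_{Y|X}\|h_\cdot(X))\}.$$

Condition (A1) says that the parameter is identified locally. Condition (A2) says that no member of the model itself splits into separated pieces. Neither condition involves $g$.

**Theorem 1.** *Under (A1) and (A2), inequality (1.4) holds for every density $g$, with $C$ depending only on $A$.*

The proof is given in Section 6.5. Normal models with unknown covariance do not satisfy (A1), and they require a further argument.

**Theorem 2.** *Let $\mathcal X=\mathcal Y=\mathbb R^d$, let $h_y$ be the $N(y,\Sigma_0)$ density, and let*

$$\mathcal F=\{N(\mu,\Sigma):\ \mu\in\mathbb R^d,\ 0\prec\Sigma\preceq\kappa\Sigma_0\}.$$

*Then (1.4) holds for every density $g$, with $C$ depending only on $\kappa$.*

The proof is given in Sections 6.6 and 6.7. The next proposition, proved in Section 6.8, shows that the components are determined by $g$.

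**Proposition 3.** *In the setting of either theorem, suppose that two finite mixtures have cost at most $\delta$. After adding components of weight zero and relabelling,*

$$\sum_l\int\Big(\sqrt{p_lf_{\theta_l}}-\sqrt{p'_lf_{\theta'_l}}\Big)^2dx\lesssim\delta.$$

*Remark 1 (What local selection recovers).* Suppose that a selection has integrated divergence $\varepsilon>0$. The theorems give a mixture of cost $O(\varepsilon)$, with Bayes classifier $\ell$. By the proof of Proposition 1(ii),

$$\int D^y\big(c(y)f_{\theta(y)},\,p_{\ell(y)}f_{\theta_{\ell(y)}}\big)dy\lesssim\varepsilon.$$

Thus, on average over the windows, the selected model agrees within its window with the dominant component. By Proposition 3, a component whose weight is much larger than $\varepsilon$ has a close counterpart in every other mixture of cost $O(\varepsilon)$.

*Remark 2 (Other divergences).* If $\phi''(1)>0$, convexity gives $\phi(u)\ge c_\phi(\sqrt u-1)^2$ for some $c_\phi>0$. For Kullback–Leibler divergence one can take $c_\phi=1$. Hence, under either theorem, every data-dependent selection satisfies

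$$E\int D_\phi^y\big(g,\hat c(y)f_{\hat\theta(y)}\big)dy\ge c_\phi\,\mathcal M(g)/C.$$

Whatever the criterion and the sample size, the integrated expected discrepancy can be small only if $g$ is near a separated mixture.

## 4 Examples

By the chain rule, (A2) is equivalent to

$$KL(R_X\|(P_\theta)_X)+KL(R_Y\|(P_\theta)_Y)\le(2-1/A)\,KL(R\|P_\theta). \tag{4.1}$$

### 4.1. Latent Class Models

Let $\mathcal X=\mathcal Y=\{0,1\}^d$, and let $\mathcal F$ consist of the product laws with log-odds in $[-b,b]$. Take the kernel of Aitchison and Aitken (1976), which flips each coordinate independently with probability $\beta\in(0,1/2]$. A window preserves independence and shifts each log-odds by a bounded amount, so (A1) holds.

For (A2), first let $d=1$. Let $a$ and $a'$ be the total variation distances from $R$ to $R_X(x)h_y(x)$ and to $R_Y(y)f_\theta^y(x)$. The kernel contracts total variation by the factor $1-2\beta$, so

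$$TV(R,P_\theta)\le a'+TV(R_Y,(P_\theta)_Y)\le a'+a+(1-2\beta)TV(R,P_\theta).$$

The four cells of $P_\theta$ are bounded below, so $KL(R\|P_\theta)\le C\,TV^2(R,P_\theta)$. Pinsker's inequality, applied to $a$ and $a'$, gives (A2).

For general $d$, apply (4.1) to each pair $(X_i,Y_i)$ conditionally on the preceding pairs, and sum over $i$. The chain rule and convexity give (4.1) with the same $A$.

Thus a law on $\{0,1\}^d$ is locally close to such product laws exactly when it is close to a separated latent class model. The constant depends only on $b$ and $\beta$.

### 4.2. Tilts of a Log-Concave Density

On $\mathbb R^d$, let $T(x)=x$, $\Theta=\mathbb R^d$ and $\kappa^{-1}I\preceq-\nabla^2w\preceq\kappa I$, and use the standard normal kernel. The Brascamp–Lieb and Cramér–Rao inequalities give (A1).

Ascolani et al. (2024) prove (4.1) with $A=b/a$ for any joint density whose negative logarithm has Hessian between $aI$ and $bI$, where $a>0$. For $P_\theta$, such $a$ and $b$ depend only on $\kappa$. Theorem 1 therefore applies with a constant depending only on $\kappa$.

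### 4.3. Two Features of the Normal Case

*Selected means need not approximate the component means.* Let $g=N(0,I)$, $\Sigma_0=I$ and $0<\beta\le1$. Select

$$\Sigma(y)=I+\beta\,yy^t/|y|^2,\qquad\mu(y)=-\beta y/2.$$

Both $g^y$ and $f^y_{\theta(y)}$ have mean $y/2$. Their covariances differ in one eigenvalue, by $O(\beta)$. With the best $c(y)$, the integrated divergence is therefore $O(\beta^2)$, while $E|\mu(Y)|^2=\beta^2d/2$. For $\beta=d^{-1/4}$ and $d\to\infty$, the local fit becomes perfect and the selected means diverge.

*The constant must depend on $\kappa$.* Let $g$ be uniform on $[0,1]$, let the kernel variance be $1/\kappa$, and select $f=N(0,1)$ with $c=g/f$. Continuity of translations in $L^2$ gives $\mathcal L(g)\to0$ as $\kappa\to\infty$.

Suppose that $\mathcal M(g)\to0$ as well. Classifying from $X$ would then give sets $S_l$ with $\sum_l\int(1_{S_l}\sqrt g-\sqrt{p_lf_{\theta_l}})^2\to0$. The square root of some normal density would be arbitrarily close in $L^2$ to a multiple of an indicator. This is impossible, because that distance is positive and is the same for all normal densities.

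## 5 Conclusions

Under the conditions of Theorems 1 and 2, a good local fit and closeness to a separated mixture are the same property, with errors of the same order in every dimension. This supports the use of local selection to find components, even when no mixture is assumed in advance. It also shows that no criterion can fit such a model well across windows when the true density is far from all separated mixtures.

The results concern population quantities and a fixed kernel. We have not optimized the constants or studied the estimation of $\mathcal L(g)$. Among the local density power divergences used by Avlogiaris et al. (2019), Remark 2 covers the Kullback–Leibler limit, but not those of positive index.

## 6 Proofs

Since $\mathcal M(g)\le2$, it suffices in both theorems to start from a selection with integrated divergence at most $\varepsilon$, where $\varepsilon>0$ is below a small constant, and to prove $\mathcal M(g)\lesssim\varepsilon$.

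### 6.1. Proof of Proposition 2

Put $S_\alpha=(1-\alpha)S+\alpha S'$, $F(\alpha)=\log\det S_\alpha$ and $r=1/(2\kappa^2)$. For $0\le\alpha\le1+r$, the eigenvalues of $S_\alpha$ lie in $[1/(2\kappa),2\kappa]$. A Gaussian integral gives

$$\log\int\gamma^\alpha\gamma'^{\,1-\alpha}=\tfrac{\alpha(\alpha-1)}2(a-a')^tS_\alpha^{-1}(a-a')-\tfrac12\{F(\alpha)-(1-\alpha)F(0)-\alpha F(1)\}.$$

The term in braces equals $\frac12\alpha(\alpha-1)F''(\alpha^*)$ for some $\alpha^*\in[0,1+r]$, and

$$-F''(\alpha)=\|S_\alpha^{-1/2}(S'-S)S_\alpha^{-1/2}\|^2.$$

Hence the logarithm equals $\alpha(\alpha-1)$ times a quantity comparable to $\Delta$. Taking $\alpha=1/2$ in (2.2) proves (i).

The variational formula for $KL$ gives

$$E_R\log(\gamma/\gamma')\le r^{-1}\Big\{KL(R\|\gamma)+\log\int\gamma^{1+r}\gamma'^{\,-r}\Big\},$$

which proves (ii).

For (iii), the difference of the scores is $D(x-a)+S'^{-1}(a-a')$, where $D=S'^{-1}-S^{-1}$. By an optimal coupling,

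$$E_R|D(X-a)|^2\le2\,\mathrm{tr}(DSD)+2\|D\|_{op}^2\mathcal W_2^2(R,\gamma).$$

Now apply (2.3). ∎

### 6.2. Proof of Lemma 1

Let $a=gh_y$ and $a'=p(y)f^y_{\theta(y)}$, both regarded as densities in $(x,y)$. Proposition 1(i) gives $\int\sqrt{aa'}\ge1-\varepsilon$. Choose a set $S$ on which the prescribed functions and $\sqrt{aa'}/(f_{\theta^*}h)$ are bounded, and for which $z=\int_S\sqrt{aa'}\ge1-2\varepsilon$. Let $Q$ have density $1_S\sqrt{aa'}/z$. Then

$$KL(Q\|a)+KL(Q\|a')=-2\log z\le8\varepsilon.$$

Both terms are nonnegative, and the chain rule gives (3.1). ∎

### 6.3. Proof of Lemma 3

We may assume $\lambda>20A$. Let $\pi$ be the law of $\vartheta$, let $i(\lambda)=I(W;J)=I(\vartheta;J)$, and put

$$\Psi(z)=-\log\int e^{-2A|z-\theta|^2}\pi(d\theta)=\inf_{\pi'}\Big\{KL(\pi'\|\pi)+2A\int|z-\theta|^2\pi'(d\theta)\Big\}.$$

Let $\gamma_\pi=\int\gamma_\theta\,\pi(d\theta)$. For all $R$ and $\pi'$, data processing gives

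$$KL(R\|\gamma_\pi)\le KL(\pi'\|\pi)+\int KL(R\|\gamma_\theta)\pi'(d\theta).$$

Take $R=Q_{W|J}$. Apply (3.2) and $|\bar\vartheta-\theta|^2\le2|\bar\vartheta-z|^2+2|z-\theta|^2$, and optimize over $\pi'$. For every $z$,

$$KL(Q_{W|J}\|\gamma_\pi)\le A\,KL(Q_{W|J}\|\gamma_{\bar\vartheta})+2A|\bar\vartheta-z|^2+\Psi(z).$$

The mean of the left side is at least $i(\lambda)$. Setting $z=\vartheta$ gives

$$i(\lambda)\le AK(\lambda)+2Am(\lambda)+E\Psi(\vartheta). \tag{6.1}$$

Next we use the lower bound of Haussler and Opper (1997). Let $J_0$ be the observation at $\lambda_0=16A$, with conditional density $k_0(j|\theta)$. The variational formula, followed by Jensen's inequality given $\vartheta$, yields

$$i(\lambda_0)\ge-E\log\int\sqrt{\frac{k_0(J_0|\theta)}{k_0(J_0|\vartheta)}}\,\pi(d\theta)\ge-E\log\int e^{-\lambda_0|\vartheta-\theta|^2/8}\pi(d\theta)=E\Psi(\vartheta).$$

Finally, $i'=m/2$ (Guo et al., 2005), and $m$ is nonincreasing. Combining these facts with (6.1),

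$$\tfrac12(\lambda-16A)m(\lambda)\le i(\lambda)-i(\lambda_0)\le AK(\lambda)+2Am(\lambda).$$

This is (3.3). The last assertion follows by substitution. ∎

### 6.4. Proof of Lemma 4

Let $Q_j$ be the law of $(X,Y,W)$ given $J=j$, and put

$$e(j)=\delta+KL(Q_j\|P_{\bar\vartheta(j)})+E_{Q_j}|\vartheta-\bar\vartheta(j)|^2.$$

Then $Ee(J)\le3\delta$. Let $r=1/(4+40\sqrt A)$, and call $j$ *good* if $e(j)\le r^2$. The remaining values have probability $O(\delta)$. We may assume this is less than $1/2$, since otherwise the claim is trivial.

Suppose that $j,j'$ are good and $|\bar\vartheta(j)-\bar\vartheta(j')|\le20r$. Then $TV(Q_j,Q_{j'})\le2r+20r\sqrt A=1/2$. The event $\{|\vartheta-\bar\vartheta(j)|\le3\sqrt{e(j)}\}$ has $Q_j$-probability at least $8/9$. The corresponding event for $j'$ has $Q_j$-probability at least $8/9-1/2$. The two events intersect, so

$$|\bar\vartheta(j)-\bar\vartheta(j')|\le3\sqrt{e(j)}+3\sqrt{e(j')}\le6r. \tag{6.2}$$

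It follows that being within distance $6r$ is an equivalence relation on the good values. Distinct classes are more than $20r$ apart, so there are countably many of them.

In class $l$, choose $j_l$ with $e(j_l)$ at most twice the infimum of $e$ over the class, and put $\theta_l=\bar\vartheta(j_l)$. By (6.2), $|\bar\vartheta(j)-\theta_l|\le8\sqrt{e(j)}$ throughout the class. Keep finitely many classes, discarding probability at most $\delta$. Let $L$ be the class of $J$, assigning all other values to the first class. Then

$$E\,H^2(Q_J,P_{\theta_L})\lesssim\delta.$$

By data processing, $Q_{L,X,Y}$ is within squared Hellinger distance $O(\delta)$ of the mixture with weights $Q(L=l)$ and parameters $\theta_l$.

Let $\ell(W)$ index the $\theta_l$ nearest to $\vartheta(W)$. On the retained classes, $\ell(W)=L$ whenever $|\vartheta-\bar\vartheta|\le4r$. Thus $Q(\ell(W)\ne L)\lesssim\delta$.

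Draw $W'$ from $Q_{W|Y}$, independently of $J$ given $Y$. Then $H^2(Q_{J,W},Q_{J,W'})\le I(W;J|Y)\le\delta$, so (2.1) gives $Q(\ell(W')\neq L)\lesssim\delta$. Since $\ell(W')$ is a randomized rule based on $Y$, Proposition 1(iii) applies. ∎

### 6.5. Proof of Theorem 1

By (A1),

$$\log\int f_\theta^2/f_{\theta'}=\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')\le A|\theta-\theta'|^2.$$

As in Section 6.1, this gives (3.2) for $\{f_\theta\}$. The same argument gives (3.2) for each family $\{f^y_\theta\}$. In particular, $H^2(P_\theta,P_{\theta'})\le A|\theta-\theta'|^2$.

Take $Q$ from Lemma 1, with $\theta(Y)$, $T(X)$ and $dQ/dP_{\theta^*}$ bounded. Apply Lemma 2 with $V=X$, and again with $Y$ and $Y'$ exchanged. The law $Q_{X|Y,Y'}$ has mean divergence $O(\varepsilon)$ from both densities proportional to $f_\theta h_Yh_{Y'}$, for $\theta=\theta(Y)$ and $\theta=\theta(Y')$. For these densities, (A1) shows that the right side of (2.2) is at least $|\theta(Y)-\theta(Y')|^2/(4A)$. Hence $\vartheta(X)=E(\theta(Y)|X)$ satisfies

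$$E|\vartheta-\theta(Y)|^2=\tfrac12E|\theta(Y)-\theta(Y')|^2\lesssim\varepsilon.$$

Put $W=X$ and form $J$ as in Lemma 3. Comparing its conditional law with $N(\sqrt\lambda\,\theta(Y),I)$ gives $I(X;J|Y)\lesssim\lambda\varepsilon$. Therefore

$$\mathcal K(X|Y,J;\theta(Y))=\mathcal K(X|Y;\theta(Y))+I(X;J|Y)\lesssim(1+\lambda)\varepsilon.$$

By (3.2) for the windows, $\mathcal K(X|Y,J;\bar\vartheta)\lesssim m(\lambda)+(1+\lambda)\varepsilon$. Also $Q_{Y|X,J}=Q_{Y|X}$, so $\mathcal K(Y|X,J;\bar\vartheta)\le8\varepsilon$.

The law $Q_{X,Y|J}$ has bounded density with respect to $P_{\bar\vartheta}$, so (A2) applies to it. We obtain

$$K(\lambda)\le\mathcal K(X,Y|J;\bar\vartheta)\lesssim m(\lambda)+(1+\lambda)\varepsilon.$$

Choose $\lambda$ as in Lemma 3. All four quantities in Lemma 4 are then $O(\varepsilon)$. ∎

### 6.6. Proof of Theorem 2 for Covariances Bounded Below

Both $\mathcal L$ and $\mathcal M$ are invariant under linear changes of coordinates. In this section we take the kernel covariance to be $4I$, and prove (1.4) for

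$$\Theta=\{(\mu,\Sigma):\kappa^{-1}I\preceq\Sigma\preceq\kappa I\},\qquad|\theta|^2=|\mu|^2+\|\Sigma\|^2.$$

Take $Q$ from Lemma 1, with $X$ and $Y$ bounded. Extend all laws by an independent Brownian motion $B$, and put

$$U=(X+Y)/2,\qquad W_t=U+B_t,\qquad V=W_1.$$

Under $P_g$ and $P_\theta$ we have $Y=X+2Z$ with $Z$ standard normal. The vectors $V-X=Z+B_1$ and $Y-V=Z-B_1$ are then independent $N(0,2I)$ vectors, independent of $X$. Expectations below are under $Q$.

**Step 1: a fit indexed by $V$.** The chain rule and (3.1) give

$$E\,KL(Q_{Y|V}\|N(V,2I))+\mathcal K(V|Y;\theta(Y))+\mathcal K(X|V,Y;\theta(Y))\le16\varepsilon. \tag{6.3}$$

Draw $Y'$ from $Q_{Y|V}$, independently of everything else given $V$. Write $\theta=\theta(Y)$ and $\theta'=\theta(Y')$. Let $\gamma$ be the $N(\mu,\Sigma+2I)$ density multiplied by $e^{-|v-Y|^2/4-|v-Y'|^2/4}$ and normalized. Define $\gamma'$ in the same way from $\theta'$.

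By Lemma 2 and symmetry, $Q_{V|Y,Y'}$ has mean divergence $O(\varepsilon)$ from both $\gamma$ and $\gamma'$. The precision of $\gamma$ is $(\Sigma+2I)^{-1}+I$. With $s_\theta(v)=(\Sigma+2I)^{-1}(\mu-v)$, parts (i) and (iii) of Proposition 2 give

$$E\|\Sigma-\Sigma'\|^2+E|s_\theta(V)-s_{\theta'}(V)|^2\lesssim\varepsilon.$$

Under $P_\theta$, the law of $X$ given $(V,Y)$ is $N(V+2s_\theta(V),(\Sigma^{-1}+I/2)^{-1})$. By Proposition 2(ii), the last term of (6.3) remains $O(\varepsilon)$ when $\theta$ is replaced by $\theta'$.

Represent $Y'$ as a function of $V$ and an independent uniform variable. Fix a value of that variable for which this term is at most its average. Adding the first term of (6.3), we obtain a function $\theta_*(V)=(\mu_*,\Sigma_*)$ with

$$\mathcal K(X,Y|V;\theta_*)\lesssim\varepsilon. \tag{6.4}$$

**Step 2: scores and Hessians.** We first record a filtering estimate. Let $U$ be bounded with law $R$. Let $\gamma$ be normal with covariance at most $I$, and put $\eta=KL(R\|\gamma)$. Observe $\tau U+\beta_\tau$, where $\beta$ is an independent Brownian motion. Let $e_\tau$ be the difference of the posterior means under the priors $R$ and $\gamma$, and let $C_\tau$ and $S_\tau$ be the respective posterior covariances. Then

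$$\int_0^\infty E|e_\tau|^2d\tau\le2\eta,\qquad\int_0^2E\|C_\tau-S_\tau\|^2d\tau\le6\eta. \tag{6.5}$$

The first bound follows from Girsanov's theorem and data processing (cf. Verdú, 2010). For the second, the filtering equations give $de_\tau=(C_\tau-S_\tau)dN_\tau-S_\tau e_\tau d\tau$, where $N$ is the innovation Brownian motion. Since $S_\tau\preceq I$, Itô's formula gives

$$\int_0^bE\|C_\tau-S_\tau\|^2d\tau\le E|e_b|^2+2\int_0^bE|e_\tau|^2d\tau.$$

Choosing $b\in[2,3]$ with $E|e_b|^2\le2\eta$ proves (6.5).

We apply this twice, using time inversion of $B$.

- Conditionally on $V$, observe $W_t/t-V$ with $\tau=1/t-1$, and use (6.4).
- Conditionally on $Y$, observe $W_t/t$ with $\tau=1/t$, and use (3.1).

In both cases the normal prior of $U$ has covariance at most $I$.

Let $q$ be the density of $W_t$, and put $s=\nabla\log q$ and $\Lambda=-\nabla^2\log q$. Differentiating the convolution gives

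$$E(U|W_t)=W_t+ts(W_t),\qquad\mathrm{Cov}(U|W_t)=tI-t^2\Lambda(W_t).$$

The same formulas hold under $P_\theta$ and conditionally on $Y$. Averaging over $1/t\in[2,3]$, we find $t\in[1/3,1/2]$ such that, with $W=W_t$ and $\Gamma_*=\Sigma_*+(1+t)I$,

$$E|s(W)-\Gamma_*^{-1}(\mu_*-W)|^2+E\|\Lambda(W)-\Gamma_*^{-1}\|^2\lesssim\varepsilon, \tag{6.6}$$

$$E\Big|\nabla_w\log\frac{dQ_{W|Y}}{d(P_{\theta(Y)})_{W|Y}}(W)\Big|^2\lesssim\varepsilon. \tag{6.7}$$

The covariance formula also shows that $\Lambda\preceq3I$ everywhere.

**Step 3: a slowly varying parameter.** Define $\Gamma(w)=E(\Gamma_*|W=w)$. This is a convolution of a bounded function with $N(0,(1-t)I)$.

By (6.6), two conditionally independent copies of $\Gamma_*^{-1}$ given $W$ differ by $O(\varepsilon)$ in mean square. The same then holds for $\Gamma_*$. Moreover, $\Gamma\Lambda-I=E\{\Gamma_*(\Lambda-\Gamma_*^{-1})|W\}$. Thus

$$E\|\Gamma_*-\Gamma\|^2+E\|\Gamma\Lambda-I\|^2\lesssim\varepsilon. \tag{6.8}$$

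Let $F$ be bounded, let $Z_0$ be standard normal, and put $\bar F(w)=EF(w+\sqrt uZ_0)$. Bessel's inequality for Hermite polynomials reads

$$u|\nabla\bar F|^2+\tfrac12u^2\|\nabla^2\bar F\|^2\le\mathrm{Var}\,F(w+\sqrt uZ_0).$$

Apply it with $u=1-t$ to the entries of $\Gamma_*$, and to those of $\Gamma_*b$ for a fixed vector $b$. We get

$$E\|\nabla\Gamma\|^2+E\|\nabla^2\Gamma\|^2\lesssim\varepsilon,\qquad\sup_w\|\nabla(\Gamma b)(w)\|\lesssim|b|. \tag{6.9}$$

For a vector field $v$, let $\nabla^*v=-\mathrm{div}\,v-s^tv$. This is the adjoint of the gradient in $L^2(q)$, and we let it act on matrices row by row. Since $U$ is bounded, $q$ has Gaussian tails, and all fields below have derivatives of polynomial growth. Differentiation and integration by parts give

$$\partial_k\nabla^*v=\nabla^*\partial_kv+(\Lambda v)_k,\qquad E(\nabla^*v)^2=E\,v^t\Lambda v+E\sum_{k,l}\partial_kv_l\,\partial_lv_k. \tag{6.10}$$

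These are analogues of the standard identities for the Skorokhod integral (Nualart, 2006). Define

$$\nu(w)=w-\nabla^*\Gamma(w),\qquad\vartheta(w)=\big(\nu(w),\,\Gamma(w)-(1+t)I\big)\in\Theta.$$

Thus $\nu$ is the natural local mean $w+\Gamma s$, corrected by the divergence of $\Gamma$. This correction removes the difficulty seen in Section 4.3. Indeed, if $\Gamma_i$ is the $i$th row of $\Gamma$, then (6.10) gives

$$\partial_k\nu_i=(I-\Gamma\Lambda)_{ik}-\nabla^*\partial_k\Gamma_i,$$

$$\sum_{i,k}E(\nabla^*\partial_k\Gamma_i)^2\le3E\|\nabla\Gamma\|^2+E\|\nabla^2\Gamma\|^2.$$

By (6.8) and (6.9), $E\|\nabla\vartheta\|^2\lesssim\varepsilon$.

**Step 4: the decomposition.** Form $J$ as in Lemma 3, with $\gamma_\theta=N(\mu,\Sigma+(1+t)I)$. Condition (3.2) holds by Proposition 2(ii). If $k(j|w)$ is the conditional density of $J$, then

$$E|\nabla_w\log k(J|W)|^2=\lambda E\|\nabla\vartheta\|^2\lesssim\lambda\varepsilon. \tag{6.11}$$

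Let $\bar\nu=E(\nu|J)$ and $\bar\Gamma=E(\Gamma|J)$. Fix a value $j$ of $J$. Put $D=\Gamma-\bar\Gamma(j)$, and let $\chi^2=dQ_{W|J=j}/dQ_W$. Then

$$\bar\Gamma s(w)+w-\bar\nu=\nabla^*D+\nu-\bar\nu,\qquad\chi\nabla^*D=\nabla^*(\chi D)+D\nabla\chi. \tag{6.12}$$

Apply the second identity in (6.10) to each row of $\chi D$. The derivative terms add up to

$$\chi^2\sum_{i,k,l}\partial_k\Gamma_{il}\,\partial_l\Gamma_{ik}+2\chi\sum_{i,k,l}D_{ik}\,\partial_k\Gamma_{il}\,\partial_l\chi+|D\nabla\chi|^2.$$

The first term is at most $\chi^2\|\nabla\Gamma\|^2$. The second is $O(\chi\|D\|\,|\nabla\chi|)$, by the pointwise bound in (6.9) with $b=\nabla\chi(w)$. The third is $O(|\nabla\chi|^2)$, because $\|D\|_{op}\le\kappa$. Consequently,

$$\int\chi^2|\nabla^*D|^2q\lesssim\int\big\{\chi^2(\|D\|^2+\|\nabla\Gamma\|^2)+|\nabla\chi|^2\big\}q.$$

Average over $j$ and use (6.9), (6.11) and (6.12). This gives

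$$E|s(W)-\bar\Gamma^{-1}(\bar\nu-W)|^2\lesssim m(\lambda)+(1+\lambda)\varepsilon. \tag{6.13}$$

The score of $Q_{W|J}$ is $s+\nabla_w\log k$. Hence (2.3), (6.11) and (6.13) imply $K(\lambda)\lesssim m(\lambda)+(1+\lambda)\varepsilon$, with a constant independent of $\lambda$. Fix $\lambda$ as in Lemma 3. Then $m(\lambda)$, $K(\lambda)$ and the left side of (6.13) are all $O(\varepsilon)$.

**Step 5: the conditions of Lemma 4.** The law of $W$ given $(X,Y,V)$ is the same under $Q$ and $P_\theta$. By (6.4) and the chain rule, $\mathcal K(X,Y|W,V;\theta_*)\lesssim\varepsilon$. Given $W$, the pair $(X,Y)$ is independent of $(V,J)$ under $Q$, and of $V$ under $P_\theta$.

Under $P_\theta$ we have $(X,Y)=(W-Z-B_t,\,W+Z-B_t)$. Given $W$, the vector $(Z,B_t)$ is normal, with mean and precision

$$\binom1t\otimes\{\Sigma+(1+t)I\}^{-1}(W-\mu),\qquad\begin{pmatrix}I+\Sigma^{-1}&\Sigma^{-1}\\ \Sigma^{-1}&t^{-1}I+\Sigma^{-1}\end{pmatrix}.$$

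The eigenvalues of the precision lie in $[1,3+2\kappa]$. By (6.6), (6.8), (6.13) and $m(\lambda)\lesssim\varepsilon$, these parameters at $\theta_*$ and at $\bar\vartheta$ differ by $O(\varepsilon)$ in mean square. Proposition 2(ii) gives $\mathcal K(X,Y|W,J;\bar\vartheta)\lesssim\varepsilon$. Adding $K(\lambda)$, we obtain

$$\mathcal K(X,Y,W|J;\bar\vartheta)\lesssim\varepsilon.$$

The score of $Q_{W|Y,J}$ is that of $Q_{W|Y}$ plus $\nabla_w\log k$. By (2.3), (6.7) and (6.11),

$$I(W;J|Y)\le\mathcal K(W|Y,J;\theta(Y))\lesssim\varepsilon.$$

Finally, $H^2(Q_X,g)\le8\varepsilon$, and Proposition 2(ii) gives $H^2(P_\theta,P_{\theta'})=H^2(f_\theta,f_{\theta'})\lesssim|\theta-\theta'|^2$. Lemma 4 yields $\mathcal M(g)\lesssim\varepsilon$. ∎

### 6.7. Proof of Theorem 2 in General

Rescale so that the kernel covariance is $2I$ and, after renaming $\kappa$, $0\prec\Sigma\preceq\kappa I$. We now work under $P=P_g$. With independent standard normal vectors $Z_1,Z_2,\tilde Z_2$, put

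$$X'=X+Z_1,\qquad Y=X'+Z_2,\qquad\tilde Y=X'+\tilde Z_2.$$

Call $\theta(\cdot)$ *accurate* if $E\,H^2(g^Y,f^Y_{\theta(Y)})\lesssim\varepsilon$. The given selection is accurate by Proposition 1(i).

**Step 1: a partition.** The law of $X'$ given $(X,Y)$ does not depend on the density of $X$. By data processing, the models $N(\mu(y),\Sigma(y)+I)$ are accurate for the density of $X'$, with kernel covariance $I$. Section 6.6 gives a finite mixture of cost $O(\varepsilon)$ for that density, with covariances $O(1)$ in operator norm. Let $\ell$ be its Bayes classifier. By (2.1),

$$P(\ell(Y)\ne\ell(\tilde Y))\lesssim\varepsilon. \tag{6.14}$$

We claim that, for every measurable $\Phi$ with values in the unit ball of $L^2(\mathbb R^d)$, there are points $y_l\in\{\ell=l\}$ with

$$E\|\Phi(Y)-\Phi(y_{\ell(Y)})\|_2^2\lesssim E\|\Phi(Y)-\Phi(\tilde Y)\|_2^2+\varepsilon. \tag{6.15}$$

Under the mixture, (2.4) bounds $E\|\Phi(Y)-\Phi_L\|_2^2$ by a constant times $E\|\Phi(Y)-\Phi(\tilde Y)\|_2^2$, where $\Phi_l$ is the mean in component $l$. Replace $L$ by $\ell(Y)$ at cost $O(\varepsilon)$, and transfer both sides to $P$ by (2.1). In each cell of positive probability, choose $y_l$ so that $\|\Phi(y_l)-\Phi_l\|_2^2$ is at most its average over the cell. This proves (6.15).

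**Step 2: constant parameters on each cell.** For two joint laws, the triangle inequality gives $E_RH^2(R_{S|S'},R'_{S|S'})\le4H^2(R,R')$. Apply this to $(X,X')$ given $Y$. For any accurate selection, $(P_{\theta(Y)})_{X|X'}$ is then within mean squared Hellinger distance $O(\varepsilon)$ of $P_{X|X'}$. Therefore

$$E\,H^2\big((P_{\theta(Y)})_{X|X'},(P_{\theta(\tilde Y)})_{X|X'}\big)\lesssim\varepsilon. \tag{6.16}$$

The laws $f_\theta$, $f^y_\theta$ and $(P_\theta)_{X|X'}$ have precisions $\Pi=\Sigma^{-1}+uI$, with $u=0,\frac12,1$ respectively. These matrices are within a factor $1+\kappa$ of each other.

For two normal laws, write $H^2=2(1-e^{-b})$. Then $b$ is the sum of a nonnegative term, which vanishes when the means agree, and

$$b_0=\frac14\int_0^1\min(\alpha,1-\alpha)\,\|\Pi_\alpha^{-1/2}(\Pi-\Pi')\Pi_\alpha^{-1/2}\|^2d\alpha,$$

where $\Pi_\alpha=(1-\alpha)\Pi+\alpha\Pi'$. Thus the three values of $b_0$ for a pair $\theta,\theta'$ are comparable. If $\Sigma=\Sigma'$, then $b=\frac18\zeta^t\Pi^{-1}\zeta$ with $\zeta=\Sigma^{-1}(\mu-\mu')$, so the three values of $b$ are comparable. Comparable values of $b$ give comparable values of $H^2$.

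First let $\Phi(y)$ be the square root of the $N(0,\Sigma(y))$ density. By (6.16), the right side of (6.15) is $O(\varepsilon)$. Replace $\Sigma(y)$ by $\Sigma(y_{\ell(y)})$, and adjust $\mu(y)$ so that the mean of $f^y_{\theta(y)}$ is unchanged. The new selection is accurate, and its covariance is constant on each cell.

Next let $\Phi(y)=\sqrt{f_{\theta(y)}}$ for the new selection. By (6.14) and (6.16), the right side of (6.15) is again $O(\varepsilon)$. We obtain parameters $\theta_l$, each with the covariance of its cell, such that $y\mapsto\theta_{\ell(y)}$ is accurate. Let $c(y)$ be the optimal factor from Proposition 1(i).

**Step 3: constant weights.** Resample $Z_2$ and then $Z_1$. By symmetry and (6.14), each operation changes $\ell(X+Z_1+Z_2)$ with probability $O(\varepsilon)$. Fixing suitable values of the resampled vectors gives a function $\ell'$ with $P(\ell'(X)\ne\ell(Y))\lesssim\varepsilon$. Put

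$$F_l(x)=\sqrt{g(x)/f_{\theta_l}(x)}\;1\{\ell'(x)=l\},\qquad G_l(y)=\sqrt{c(y)}\;1\{\ell(y)=l\}.$$

Then

$$\sum_lE_{\theta_l}(F_l-G_l)^2\le4P(\ell'(X)\ne\ell(Y))+2\int D^y\big(g,c(y)f_{\theta_{\ell(y)}}\big)dy\lesssim\varepsilon.$$

Let $p_l=(E_{\theta_l}G_l)^2$. By (2.4), $\sum_lE_{\theta_l}(G_l-\sqrt{p_l})^2\lesssim\varepsilon$. Hence the measure with density $p_lf_{\theta_l}(x)h_y(x)$ is within squared Hellinger distance $O(\varepsilon)$ of the law of $(\ell(Y),X,Y)$ under $P$. Normalizing the weights at most doubles the Hellinger distance. Proposition 1(iii) completes the proof. ∎

### 6.8. Proof of Proposition 3

In both settings, $\mathrm{Var}_\theta\,G(Y)\lesssim E_\theta\mathrm{Var}(G(Y)|X)$ for bounded $G$. In the normal case this is (2.4). Under (A2), center $G$, insert $dR=(1+uG(Y))dP_\theta$ in (4.1), and let $u\to0$.

Let $\ell$ and $\ell'$ be the Bayes classifiers of the two mixtures, and let $Y,Y'$ be independent windows given $X$. The event $\{\ell'(Y)\ne\ell'(Y')\}$ has probability at most $2\delta$ under the second mixture. By (2.1), it has probability $O(\delta)$ under the first. Applying the variance inequality to the indicators of $\{\ell'=k\}$ and summing over $k$ gives

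$$1-\max_kP_{\theta_l}(\ell'(Y)=k)\le1-\sum_kP_{\theta_l}(\ell'(Y)=k)^2\lesssim P_{\theta_l}(\ell'(Y)\ne\ell'(Y')).$$

Let $\sigma(l)$ be a maximizing $k$. Averaging over $l$ and using (2.1), we obtain $P_g(\ell'\ne\sigma(\ell))\lesssim\delta$. Symmetrically, $P_g(\ell\ne\sigma'(\ell'))\lesssim\delta$ for some map $\sigma'$.

Give $l$ and $k$ the same label when $\sigma(l)=k$ and $\sigma'(k)=l$, and give all other components distinct labels. Then $P_g(\ell\ne\ell')\lesssim\delta$. The law of $(L,X)$ under the first mixture is within squared Hellinger distance $O(\delta)$ of the law of $(\ell(Y),X)$ under $P_g$. The same holds for the second mixture and $\ell'$. The triangle inequality gives the result. ∎
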